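\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{On the limits of the extension of Batty's theorem\\ to unbounded semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sklyar, Polak and Wasilewski extended Batty's theorem to $C_0$-semigroups dominated by a function with concave logarithm. We study how far concavity can be relaxed. Let $w\geq1$ be a submultiplicative function of subexponential growth which changes by a bounded factor on intervals of length one. We prove that the Ingham--Karamata theorem, and Batty's theorem for cut-off resolvents, hold with the majorant $w$ if and only if $\log w$ is concave in the mean, in the sense of an explicit one-sided integral bound. For polynomially bounded $w$ the same condition is necessary and sufficient for the Batty--Duyckaerts estimate. We then consider the property $\|T(t)A^{-1}\|/\|T(t)\|\to0$ for semigroups with non-decreasing norm and no spectrum on the imaginary axis. A subexponential log-concave majorant forces this property exactly when it is non-quasianalytic, and the set of norm functions which force it is not Borel. All our semigroup counterexamples act on Hilbert spaces.
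\end{abstract}

\section{Introduction}

Much of the asymptotic theory of $C_0$-semigroups is concerned with deducing the decay of smooth orbits from the resolvent of the generator, see the survey \cite{CST}. Let $T=\{T(t)\}_{t\geq0}$ be a $C_0$-semigroup on a complex Banach space $X$, with generator $A$ and resolvent $R_z=(z-A)^{-1}$. When
\begin{equation}\label{spec}
\sigma(A)\cap i\R=\emptyset,
\end{equation}
we put
\[
M(\lambda)=\max_{|\xi|\leq\lambda}\|R_{i\xi}\|,\qquad
M_{\log}(\lambda)=M(\lambda)\big(\log(1+M(\lambda))+\log(1+\lambda)\big).
\]
The basic result for bounded semigroups was obtained by Batty \cite{Ba} and, with the rate, by Batty and Duyckaerts \cite{BD}.

\begin{thm}\label{BD}
If $T$ is bounded and \eqref{spec} holds, then $\|T(t)A^{-1}\|\to0$. More precisely, $\|T(t)A^{-1}\|\leq C/M_{\log}^{-1}(t/C)$ for some $C>0$ and all large $t$.
\end{thm}

This is an operator form of the Tauberian theorem of Ingham \cite{In} and Karamata \cite{Ka}. It also has a cut-off version \cite{BD}, used for local energy decay, in which only $B_1R_zB_2$ is continued across $i\R$, for two fixed bounded operators $B_1,B_2$.

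For an unbounded semigroup the corresponding property is
\begin{equation}\label{rel}
\lim_{t\to\infty}\frac{\|T(t)R_\mu\|}{\|T(t)\|}=0 ,
\end{equation}
which does not depend on the choice of $\mu\notin\sigma(A)$. It was studied by Sklyar, Polak and Wasilewski \cite{SPW}. With the growth bound normalized to $\omega_0=0$, their result reads as follows.

\begin{thm}\label{SPW}
Let $\omega_0=0$ and let $f$ be a function with concave logarithm such that $\|T(t)\|\leq f(t)$ and $\limsup_{t\to\infty}\|T(t)\|/f(t)>0$. Suppose that every point of $\sigma(A)\cap i\R$ is enclosed by a bounded contour in the resolvent set whose Riesz projection $\Pi$ satisfies $\|T(t)\Pi\|=o(f(t))$. Then $\|T(t)R_\mu\|=o(f(t))$.
\end{thm}

Thus \eqref{spec} implies \eqref{rel} when the norm is comparable to a log-concave function. This leads to the question of what regularity of the majorant is really needed.

The earlier results known to us give sufficient conditions. Weighted stability theorems based on limit semigroups go back to Allan and Ransford \cite{AR}, V\~u \cite{Vu}, and Batty and Yeates \cite{BY}. They restrict the ratios $w(t+s)/w(t)$ of the majorant $w$ as $t\to\infty$. Rates for unbounded semigroups are obtained in \cite{St,RV,DRV}, and flexible Tauberian conditions are treated in \cite{De}. The lower bounds in \cite{BT,CNV} concern the rate for bounded semigroups.

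The main goal of this paper is to give a necessary and sufficient condition. We work with submultiplicative majorants of subexponential growth which change by a bounded factor on intervals of length one. In Section \ref{sec:main} we show that one explicit condition, concavity of $\log w$ in the mean, characterizes the majorants for which the Ingham--Karamata theorem and the cut-off version of Batty's theorem hold. For polynomially bounded majorants it also characterizes the validity of the estimate in Theorem \ref{BD}.

The same condition may replace concavity in Theorem \ref{SPW}, but there it is not necessary. In Section \ref{sec:qual} we show that this cannot be repaired: no Borel condition describes the norm functions for which \eqref{spec} implies \eqref{rel}. We also find the exact growth restriction under which this implication holds for all semigroups with non-decreasing norm.

\section{Main result}\label{sec:main}

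By a \emph{weight} we mean a Borel function $w:[0,\infty)\to[1,\infty)$ whose logarithm $\Omega=\log w$ satisfies, for some $L>0$,
\begin{gather}
\Omega(t+s)\leq\Omega(t)+\Omega(s),\qquad \Omega(t)=o(t)\quad(t\to\infty),\notag\\
|\Omega(t)-\Omega(s)|\leq L(1+|t-s|).\label{lip}
\end{gather}
The function $f$ in Theorem \ref{SPW} is a weight. So is $\|T(t)\|$ if $\omega_0=0$ and either $T$ extends to a group or its norm is non-decreasing. We put
\[
\kappa_w(t)=\int_0^t\frac{\Omega(t+s)+\Omega(t-s)-2\Omega(t)}{1+s^2}\,ds
\]
and say that $\log w$ is \emph{concave in the mean} if $\sup_t\kappa_w(t)<\infty$. By \eqref{lip} we always have $|\kappa_w(t)|\leq C\log(2+t)$. Here and below $C,c$ are positive constants which may change from line to line, and $u\asymp v$ means $cv\leq u\leq Cv$.

We begin with an example. It shows that the condition admits weights far from monotone ones, and that it may fail for weights of linear growth.

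\begin{exm}\label{ex1}
For $n\geq3$ let $t_n=e^{4n}$ and $1/n\leq\varepsilon_n\leq1$. Let $d_n$ vanish outside $(t_n-n/\varepsilon_n,2t_n)$, equal $n$ at $t_n$, and be continuous and linear on the two remaining intervals. Its support lies in $[t_n/2,2t_n]$. Put
\[
\Omega(t)=\log(1+t)-\sum_n d_n(t),\qquad w=e^{\Omega}.
\]
On $[t_n/2,2t_n]$ we have $t\Omega'(t)\leq1+2n\leq\Omega(t)$, and $t\Omega'(t)\leq\Omega(t)$ is clear elsewhere. Hence $\Omega(t)/t$ is non-increasing, so $\Omega$ is subadditive and $w$ is a weight with $w(t)\leq1+t$. Just before $t_n$ it drops by a factor of at least $e^n/2$.

The contributions to $\kappa_w(t)$ of the term $\log(1+t)$ and of the range $s\geq t/2$ are bounded. The interval $[t/2,3t/2]$ meets the support of at most one $d_n$, and $|d_n(t\pm s)-d_n(t)|\leq\min(\varepsilon_ns,n)$. So this $d_n$ contributes at most $4\varepsilon_n\log n+C$. On the other hand, $d_n$ has its maximum at $t_n$, whence
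\[
\kappa_w(t_n)\geq\int_0^n\frac{\varepsilon_ns}{1+s^2}\,ds-C\geq\varepsilon_n\log n-C .
\]
Thus $\log w$ is concave in the mean if and only if $\varepsilon_n=O(1/\log n)$.
\end{exm}

The next theorem is our main result. We write $\widehat g$ for the Laplace transform of $g$.

\begin{thm}\label{main}
For a weight $w$ the following statements are equivalent.
\begin{enumerate}[(i)]
\item $\log w$ is concave in the mean.
\item If $g$ is a $C^1$ function from $[0,\infty)$ to a Banach space, $\|g\|+\|g'\|=O(w)$, and $\widehat g$ extends holomorphically from $\{\Re z>0\}$ to a neighbourhood of $i\R$, then $\|g(t)\|=o(w(t))$.
\item If $T$ is a $C_0$-semigroup on $X$ with $\|T(t)\|=O(w(t))$, if $B_2:Y\to X$ and $B_1:X\to Y'$ are bounded operators between Banach spaces, and if $B_1R_zB_2$ extends holomorphically from $\{\Re z>0\}$ to a neighbourhood of $i\R$, then
\[
\|B_1T(t)R_1B_2\|=o(w(t)).
\]
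\end{enumerate}
If $w$ is polynomially bounded, they are also equivalent to the following one.
\begin{enumerate}
\item[(iv)] For every $C_0$-semigroup satisfying $\|T(t)\|=O(w(t))$ and \eqref{spec} there is $C>0$ such that, for all large $t$,
\begin{equation}\label{rate}
\|T(t)A^{-1}\|\leq\frac{Cw(t)}{M_{\log}^{-1}(t/C)} .
\end{equation}
\end{enumerate}
If (i) fails, then (ii) fails for a scalar function with entire Laplace transform, and (iii) fails for a Hilbert space semigroup with $\|T(t)\|\asymp w(t)$. If in addition $w$ is polynomially bounded, then (iv) fails for a Hilbert space semigroup with $\|T(t)\|\asymp w(t)$ and $\sigma(A)=\emptyset$.
\end{thm}

We add some comments on the statement and on the tools used.
\begin{itemize}
\item If $\log w$ is concave, then $\kappa_w\leq0$. If $w$ is non-decreasing, then subadditivity gives
\begin{equation}\label{mono}
\kappa_w(t)\leq\int_0^\infty\frac{\log w(s)}{1+s^2}\,ds .
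\end{equation}
\item Condition (i) is a truncated one-sided bound for the derivative of the conjugate function of $\log w$. Such bounds are classical sufficient conditions in the Beurling--Malliavin theory. Lemma \ref{mult} is a periodic variant of the construction of multipliers used there, see \cite[Chapter X]{Ko} and \cite{LS,MNH}.
\item Testing against a band-limited kernel, as in Lemma \ref{taub}, is Ingham's method, see also \cite{CS}. The use of shifts to turn functions into semigroup counterexamples follows \cite{BT}.
\end{itemize}

Let $P_y(s)=y/(\pi(y^2+s^2))$ be the Poisson kernel. Fix a smooth function $0\leq\chi\leq1$, supported in $[1/4,4]$ and equal to $1$ on $[1/2,2]$. For $\tau\geq1$ put $\chi_\tau(x)=\chi(x/\tau)$ and $u_\tau=\chi_\tau\Omega$. Products with $\chi_\tau$ are extended by zero to $\R$.

\begin{lem}\label{loc}
Uniformly in $\tau\geq1$ and $x\in\R$, the function $u_\tau$ satisfies $0\leq u_\tau\leq C\tau$, an estimate of the form \eqref{lip}, and
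\[
\pi(P_1*u_\tau-u_\tau)(x)=\chi_\tau(x)\kappa_w(x)+O(1).
\]
\end{lem}

\begin{proof}
The first bound follows from \eqref{lip}. The left-hand side of the formula equals $\int(u_\tau(x+s)-u_\tau(x))(1+s^2)^{-1}ds$, and the range $|s|\geq\tau/8$ contributes $O(1)$. Let $|s|<\tau/8$. The integrand vanishes unless $\tau/8\leq x\leq5\tau$, and then
\[
u_\tau(x+s)-u_\tau(x)=\chi_\tau(x)\big(\Omega(x+s)-\Omega(x)\big)+\Omega(x)\chi_\tau'(x)s+O\Big(\frac{1+s^2}{\tau}\Big).
\]
By \eqref{lip} the first term contributes $\chi_\tau(x)\kappa_w(x)+O(1)$. The second is odd in $s$, and the third contributes $O(1)$. The same expansion gives \eqref{lip} for $u_\tau$ when $|s|<\tau/8$. For larger $|s|$ it follows from $0\leq u_\tau\leq C\tau$.
\end{proof}

\begin{lem}\label{mult}
Let $u$ be a real Borel function on $\R$ with period $\ell\geq1$ which satisfies \eqref{lip} and $P_1*u-u\leq L$. Then there is a trigonometric polynomial $\Phi$ with frequencies in $[-K,K]$ such that $C^{-1}e^{-u}\leq\Phi\leq Ce^{-u}$. The constants $K$ and $C$ depend only on $L$.
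\end{lem}

\begin{proof}
By \eqref{lip}, the convolution of $u$ with a fixed measure of total mass zero and finite first absolute moment is $O(L)$. Put
\[
\Theta=\frac52\int_1^2P_y\,dy-\frac32\int_2^3P_y\,dy .
\]
Since $P_y(s)=y/(\pi s^2)+O(s^{-4})$, both $\Theta$ and $2P_1-P_2$ are $O(s^{-4})$ at infinity. Both have integral one. Therefore
\begin{equation}\label{two}
|\Theta*u-u|\leq C,\qquad |u-2P_1*u+P_2*u|\leq C .
\end{equation}
It follows that the function
\[
v=(u-P_1*u)+\tfrac32(u-2P_1*u+P_2*u),
\]
which has mean zero, satisfies $v\geq-C_0$ with $C_0=C_0(L)>0$.

Let $N=\lceil\ell(1+C_0)\rceil$ and $\nu=N/\ell+v/(2\pi)\geq1$. Split $[0,\ell]$ into intervals $I_1,\dots,I_N$ with $\int_{I_j}\nu=1$. Then $|I_j|\leq1$. Let $x_j=\int_{I_j}s\nu(s)\,ds$, let $a=2\pi/\ell$, and put
\[
p(x)=\log|1-e^{-a+iax}|^2=-\sum_{k\neq0}\frac{e^{-a|k|}}{|k|}e^{iakx},\qquad
\Phi_0(x)=\prod_{j=1}^Ne^{p(x-x_j)} .
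\]
The frequencies of $\Phi_0$ are bounded by $aN\leq2\pi(2+C_0)$.

By Poisson summation, $p''$ is the $\ell$-periodization of $2(1-x^2)/(1+x^2)^2$. In Taylor's formula at the barycentre $x_j$ the linear term integrates to zero, so
\begin{align*}
\Big|p(x-x_j)-\int_{I_j}p(x-s)\nu(s)\,ds\Big|&\leq|I_j|^2\sup_{s\in I_j}|p''(x-s)|\\
&\leq C\int_{I_j}\sum_{k\in\mathbb Z}\frac{ds}{1+(x-s+k\ell)^2}.
\end{align*}
Summing over $j$ we get $\log\Phi_0(x)=\int_0^\ell p(x-s)\nu(s)\,ds+O(1)$. The Fourier coefficient of this integral at a frequency $\xi=ak\neq0$ is that of $u$ multiplied by
\[
-\frac{e^{-|\xi|}}{|\xi|}\Big(\frac52(1-e^{-|\xi|})-\frac32(e^{-|\xi|}-e^{-2|\xi|})\Big)
=-\int_\R\Theta(s)e^{-i\xi s}ds .
\]
So the integral equals $\bar u-\Theta*u(x)$, where $\bar u$ is the mean of $u$. By \eqref{two} we can take $\Phi=e^{-\bar u}\Phi_0$.
\end{proof}

\begin{lem}\label{taub}
Let $w$ be a weight satisfying (i). There are $C,\lambda_0$, depending only on $w$, with the following property. Let $g$ be a $C^1$ function with $\|g\|+\|g'\|\leq w$, and let $\lambda\geq\lambda_0$, $0<\eta\leq1$, $H\geq1$. Suppose that $\widehat g$ extends holomorphically to a neighbourhood of the rectangle $\{-\eta\leq\Re z\leq1,\ |\Im z|\leq\lambda\}$ and is bounded by $H$ on this rectangle. Then
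\[
\|g(t)\|\leq Cw(t)\big(\lambda^{-1}+\lambda H\eta^{-1/2}e^{-\eta t/2}\big),\qquad t\geq2 .
\]
\end{lem}

\begin{proof}
Fix $t$ and let $u=\sum_{j\in\mathbb Z}u_t(\cdot+10jt)$. For a given $x$, at most one of the supports comes within distance $t$ of $x$, and the other terms contribute $O(1)$ to $P_1*u(x)$. By Lemma \ref{loc} and (i), Lemma \ref{mult} applies to $u$ with a constant independent of $t$. It gives $\Phi$ with frequencies in $[-K,K]$ such that $0<\Phi\leq C$ on $\R$ and $\Phi\asymp1/w$ on $[t/2,2t]$.

Put $\Psi(x)=\Phi(x)e^{-(x-t)^2/t}$. For $x\geq0$ outside $[t/2,2t]$ we have $(x-t)^2/t\geq x/2$. Hence $\Psi w\leq C$ on $[0,\infty)$. Also $\Psi\asymp1/w(t)$ on $[t-1,t+1]$.

Fix a Schwartz function $k\geq0$, $k\neq0$, with Fourier transform supported in $[-1/2,1/2]$. Let $k_\lambda(s)=\lambda k(\lambda s)$, $\lambda_0=2K+6$, and
\[
I=\int_0^\infty g(x)\Psi(x)k_\lambda(x-t)\,dx .
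\]
We have $\|g(x)-g(t)\|\Psi(x)\leq C|x-t|$ for $|x-t|\leq1$, and $\|g(x)\|\Psi(x)\leq C|x-t|$ for $|x-t|>1$. Thus $I$ differs by $O(1/\lambda)$ from $g(t)\int_{t-1}^{t+1}\Psi(x)k_\lambda(x-t)\,dx$, and
\begin{equation}\label{first}
\|g(t)\|\leq Cw(t)\big(\lambda^{-1}+\|I\|\big).
\end{equation}

The function $\Phi(x)k_\lambda(x-t)$ has bounded $L^1$ norm, and its Fourier transform is supported in $[-\lambda+3,\lambda-3]$. By Fourier inversion, $\|I\|\leq C\lambda\sup_{|\xi|\leq\lambda-3}\|J(\xi)\|$, where
\[
J(\xi)=\int_0^\infty g(x)e^{-(x-t)^2/t-i\xi(x-t)}dx
=\frac{\sqrt{\pi t}}{2\pi i}\int_{\Re z=1}\widehat g(z)e^{tz+t(z-i\xi)^2/4}dz .
\]
Write $z=\sigma+i(\xi+y)$. Replace the part $|y|\leq3$ of the line by the other three sides of the rectangle $-\eta\leq\sigma\leq1$, $|y|\leq3$. The real part of the exponent is $t(\sigma+(\sigma^2-y^2)/4)$. It is at most $-3\eta t/4$ on the left side and at most $-t-(y^2-9)/4$ on the rest of the contour. Since $\|\widehat g\|\leq C$ on $\Re z=1$, we get
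\[
\|J(\xi)\|\leq CH\sqrt t\,e^{-3\eta t/4}\leq CH\eta^{-1/2}e^{-\eta t/2}.
\]
Together with \eqref{first} this proves the lemma.
\end{proof}

The last lemma produces semigroups with a prescribed norm and empty spectrum. Let $Q=\{x+iy:x>0,\ y>0\}$. For a holomorphic function $G$ on $Q$ put
\[
\gamma_G(\lambda)=\sup_{x+iy\in Q}\big(\log|G(x+iy)|-\Omega(x)+\lambda y\big),\qquad\lambda\geq0 .
\]
To make this quantity finite we shall multiply by $Z_\tau(z)=\exp(i(z/\tau)^{3/2})$, where $\tau\geq1$. This function has modulus one on $(0,\infty)$. Since $\Im z^{3/2}\geq y^{3/2}/2$ on $Q$, for all $\lambda\geq0$ we have
\begin{equation}\label{Z}
|Z_\tau(x+iy)|\leq e^{-(y/\tau)^{3/2}/2}\leq e^{(\tau\lambda)^3-\lambda y},\qquad|Z_\tau(\tau+i)|\geq e^{-2}.
\end{equation}

\begin{lem}\label{model}
Let $w$ be a weight and let $G_n$ be holomorphic on $Q$. Suppose that
\[
\gamma(\lambda)=\max\Big\{\lambda^4,\ \sup_n\gamma_{G_n}(\lambda)\Big\}
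\]
is finite for all $\lambda\geq0$ and that $\gamma(0)=0$. Then there are a $C_0$-semigroup $T$ on a Hilbert space and a vector $v\in D(A)$ such that
\begin{enumerate}[(a)]
\item $cw(t)\leq\|T(t)\|\leq w(t)$, and $\|T(t)\|=w(t)$ if $w$ is continuous and $w(0)=1$;
\item $\sigma(A)=\emptyset$ and $\|R_z\|\leq e^{\gamma(|z|+1)}$ for all $z\in\mathbb C$;
\item $\|T(t-1)v\|\geq c|G_n(t+i)|$ for all $n$ and all $t\geq1$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $m(y)=\sup_{\lambda\geq0}(\lambda y-\gamma(\lambda))$. This function is convex and $0\leq m(y)\leq y^{4/3}$. In particular $m(y+s)\geq m(y)+m(s)$. Let $\mathcal H$ be the space of holomorphic functions on $Q$ with
\[
\|G\|^2=\iint_Q|G(x+iy)|^2\,\frac{e^{2m(y)}}{w(x)^2}\,dx\,dy<\infty .
\]
It is a Hilbert space on which the evaluations of $G$ and $G'$ at points of $Q$ are bounded. The shifts $S(\zeta)G=G(\cdot+\zeta)$ satisfy
\[
\|S(t)\|\leq w(t),\qquad\|S(is)\|\leq e^{-m(s)},\qquad t,s\geq0 .
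\]
Both semigroups are weakly continuous, as one sees by evaluating at points, and hence they are strongly continuous. The generator of $\{S(t)\}$ is $A_0G=G'$, with domain $\{G\in\mathcal H:G'\in\mathcal H\}$. We take $T(t)=S(t)^*$, so that $A=A_0^*$.

For $z\in\mathbb C$ put $VG=i\int_0^\infty e^{-izs}S(is)G\,ds$. Then
\[
\|V\|\leq\int_0^\infty e^{|z|s-m(s)}ds\leq e^{\gamma(|z|+1)} .
\]
Integration by parts gives $(VG)'=zVG-G$, and $V$ commutes with $S(t)$. So $V=(z-A_0)^{-1}$, which proves (b).

Let $v$ be the reproducing kernel at $1+i$. It belongs to $D(A)$ because $G\mapsto G'(1+i)$ is bounded, and $T(t-1)v$ is the reproducing kernel at $t+i$. We have $|G_n(x+iy)|\leq w(x)e^{-m(y)}$. Hence the functions $G_n(z)(z-t+i)^{-2}$ have norm at most $\sqrt\pi$. Evaluating them at $t+i$ gives (c).

Finally, let $\psi$ be a linear combination of the functions $e^{-jz}$, $j\geq1$, and let $\psi_N(z)=\psi(z)e^{iNz}Z_1(z)$. By \eqref{Z}, $|Z_1|e^{m(y)}$ is bounded on $Q$. After rescaling $y$ by $2N$, dominated convergence gives
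\[
\lim_{N\to\infty}2N\|S(t)\psi_N\|^2=\int_0^\infty|\psi(x+t)|^2w(x)^{-2}dx,\qquad t\geq0 .
\]
Such $\psi$ are dense in $L^2(\R_+,w^{-2}dx)$. So $\|S(t)\|$ is at least the norm of the left shift on that space, which is $\operatorname{ess\,sup}_xw(x+t)/w(x)$. Taking $x$ close to $0$ we obtain (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Sufficiency.} Assume (i). In the situation of (ii), normalize $g$ so that $\|g\|+\|g'\|\leq w$. For each $\lambda\geq\lambda_0$, Lemma \ref{taub} applies with some $\eta$ and $H$. So $\limsup\|g(t)\|/w(t)\leq C/\lambda$, and (ii) follows.

For (iii) take $g(t)=B_1T(t)R_1B_2y$ with $\|y\|\leq1$. Then $\|g\|+\|g'\|\leq Cw$ and
\[
\widehat g(z)=(1-z)^{-1}(B_1R_zB_2-B_1R_1B_2)y .
\]
Hence $\eta$ and $H$ can be chosen independently of $y$, and (iii) follows in the same way.

For (iv) let $w(t)\leq C(1+t)^\alpha$ and take $g(t)=T(t)A^{-1}x$ with $\|x\|\leq1$. Put $\eta=1/(1+2M(\lambda))$. The Neumann series gives $\|R_z\|\leq2M(\lambda)$ for $|\Re z|\leq\eta$, $|\Im z|\leq\lambda$. The Laplace integral gives $\|R_z\|\leq C\eta^{-\alpha-1}$ for $\Re z\geq\eta$. So we can take $H=C(1+M(\lambda))^{\alpha+1}$. If $t=C'M_{\log}(\lambda)$ with $C'$ large enough, the second term in Lemma \ref{taub} is $O(1/\lambda)$. This is \eqref{rate}.

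\smallskip
\emph{Necessity: the test functions.} Assume that (i) fails. The function $\kappa^*(t)=\sup_{x\leq t}\kappa_w(x)$ tends to infinity and is $O(\log t)$. Hence, for some $C$, we have $\kappa^*(4^{j+1})\leq\kappa^*(4^j)+C$ for infinitely many $j$. Choosing points where $\kappa^*(4^j)$ is almost attained, we obtain $t_n\geq4$ with $t_{n+1}\geq2t_n$ and
\[
1\leq K_n:=\kappa_w(t_n)/\pi\to\infty,\qquad\kappa_w(x)\leq\kappa_w(t_n)+C\quad(x\leq4t_n).
\]
Write $U_n=u_{t_n}$ and $D_n=\sup U_n$. By Lemma \ref{loc}, $P_1*U_n-U_n\leq K_n+C$ on $\R$, and at $t_n$ this difference is at least $K_n-C$. For $0<y\leq1$ we have
\begin{equation}\label{poisson}
0\leq P_y(s)-yP_1(s)\leq\frac{P_y(s)}{1+s^2}.
\end{equation}
Together with \eqref{lip} for $U_n$ this gives $P_y*U_n-U_n\leq K_ny+C$ for such $y$. By the semigroup property of $P_y$, we get $P_y*U_n\leq U_n+K_ny+C_1(1+y)$ for all $y>0$.

Let $F_n$ be holomorphic in the upper half-plane with $\log|F_n(x+iy)|=P_y*U_n(x)-K_ny$. We have shown that
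\begin{gather}
\log|F_n(x+iy)|\leq\min\{U_n(x)+C_1(1+y),\ D_n-K_ny\},\label{up}\\
|F_n(t_n+i)|\geq cw(t_n).\label{low}
\end{gather}

\smallskip
\emph{Failure of (ii) and (iii).} For $\Im z>-1$ put
\[
g_n(z)=\frac{F_n(z+i)}{(z-t_n+i)^2}\,e^{-K_n(z-t_n)^2/t_n}.
\]
On $[0,\infty)$ we have $|g_n|\leq Cw\rho_n$, where $\rho_n(x)=(1+(x-t_n)^2)^{-1}$, and $\sum_n\rho_n\leq C$. Since $K_n=O(\log t_n)$, we also have $|g_n|\leq Cw(t_n)$ in the disc $|z-t_n|\leq1/2$. By \eqref{low} and Cauchy's estimate there is $\delta\in(0,1/8)$, independent of $n$, such that
\begin{equation}\label{flat}
|g_n(t_n)|\geq cw(t_n),\qquad|g_n(t_n+s)-g_n(t_n)|\leq\tfrac12|g_n(t_n)|\quad(0\leq s\leq2\delta).
\end{equation}

Fix $r>0$ and let $|z|\leq r$. Move the line of integration up by $t_n/2$ and use \eqref{up} and $D_n\leq Ct_n$. This gives
\[
\Big|\int_\R e^{-zx}g_n(x)\,dx\Big|\leq e^{D_n-K_nt_n/4+3rt_n/2}\int_\R e^{r|s|-s^2/t_n}ds\leq e^{(C_r-K_n/4)t_n}.
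\]
For $x\leq1$ we have $U_n(x)=0$, and so $|g_n(x)|\leq Ce^{-K_n(t_n-x)/2}$. Put $\varphi_n(t)=\int_0^\delta g_n(t+s)\,ds$. Its Laplace transform
\[
\widehat\varphi_n(z)=\int_0^\delta e^{zs}\Big(\int_\R-\int_{-\infty}^s\Big)e^{-zx}g_n(x)\,dx\,ds
\]
is entire. The two estimates show that $|\widehat\varphi_n(z)|\leq e^{-t_n}$ for $|z|\leq r$ and large $n$. Thus $\sum_n|\widehat\varphi_n|$ converges locally uniformly in $\mathbb C$.

The function $g=\sum_n\varphi_n$ therefore has an entire Laplace transform, and $|g|+|g'|\leq Cw$. Since $\sum_{j\neq n}\rho_j\to0$ on $[t_n,t_n+1]$, \eqref{flat} gives $|g(t_n)|\geq cw(t_n)$ for large $n$. So (ii) fails.

Now let $T$ be the left shift semigroup on $X=L^2(\R_+,w^{-2}dx)$, for which $\|T(t)\|\asymp w(t)$. Put $B_1\psi=\int_0^\delta\psi$, and $B_2(a_n)=\sum a_ng_n$ for $(a_n)\in\ell^2$. The operator $B_2$ is bounded, because $|\sum a_ng_n|^2\leq Cw^2\sum|a_n|^2\rho_n$. Moreover $B_1R_zB_2(a_n)=\sum a_n\widehat\varphi_n(z)$, so $B_1R_zB_2$ extends to an entire function. We have
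\[
T(t)R_1-e^{-\delta}T(t+\delta)R_1=\int_0^\delta e^{-s}T(t+s)\,ds .
\]
The conclusion of (iii) would thus give $\int_0^\delta e^{-s}\varphi_n(t_n+s)\,ds=o(w(t_n))$. This contradicts \eqref{flat}, so (iii) fails.

\smallskip
\emph{Failure of (iv).} Let $w$ be polynomially bounded, so that $D_n\leq C\log t_n$. Put $\lambda_1=2$ and $\lambda_{n+1}=e^{2\lambda_n}$. Passing to a subsequence of $(t_n)$ and setting $t_0=1$, we may assume that
\[
K_n\geq n\lambda_{n+1},\qquad\log t_n\geq n(t_{n-1}\lambda_{n+1})^4 .
\]
Let $G_n(z)=e^{-C_1}e^{i(C_1+\lambda_n)z}F_n(z)Z_{t_n}(z)$. By \eqref{Z}, \eqref{up} and $0\leq U_n\leq\Omega$, the quantity $\log|G_n(x+iy)|-\Omega(x)$ is bounded on $Q$ by each of
\[
-\lambda_ny,\qquad(t_n\lambda)^3-\lambda y\quad(\lambda\geq0),\qquad D_n-K_ny .
\]
A convex combination of the first and the last bound shows that it is also at most $(D_n-K_ny)/n$. Hence
\[
\gamma_{G_n}(\lambda)\leq0\quad(\lambda\leq\lambda_n),\qquad\gamma_{G_n}(\lambda)\leq(t_n\lambda)^3,\qquad\gamma_{G_n}(\lambda_{n+1})\leq D_n/n .
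\]
So Lemma \ref{model} applies, and
\[
\gamma(\lambda_{n+1})\leq\max\{(t_{n-1}\lambda_{n+1})^4,\ D_n/n\}=o(\log t_n).
\]
By part (b) of that lemma, $M_{\log}(\lambda_{n+1}-1)\leq t_n^{o(1)}$. For any fixed $C$, the right-hand side of \eqref{rate} at $t=t_n-1$ is therefore $O(e^{-2\lambda_n}w(t_n))$. On the other hand, part (c) and \eqref{low} give
\[
\|T(t_n-1)A^{-1}\|\geq\frac{\|T(t_n-1)v\|}{\|Av\|}\geq ce^{-\lambda_n}w(t_n).
\]
Thus \eqref{rate} fails.
\end{proof}

\begin{rmk}\label{riesz}
Theorem \ref{SPW} remains true when $f$ is replaced by any weight $w$ satisfying (i). Indeed, fix $\lambda\geq\lambda_0$. Finitely many of the contours enclose $\sigma(A)\cap i[-\lambda,\lambda]$. Let $\Pi_j$ be their projections and put $\Pi=I-\prod_j(I-\Pi_j)$. Then $\|T(t)\Pi\|=o(w(t))$, and $R_z(I-\Pi)$ extends holomorphically to a neighbourhood of $i[-\lambda,\lambda]$. In particular $\|T(t)(I-\Pi)\|\leq Cw(t)$ for $t\geq t_\lambda$, with $C$ independent of $\lambda$.

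Fix a smooth function $\theta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Apply Lemma \ref{taub} to $g(t)=\theta(t-t_\lambda)T(t)(I-\Pi)R_1x$, where $\|x\|\leq1$. The factor $\theta$ changes the Laplace transform only by an entire function, locally bounded uniformly in $x$. We get $\limsup\|T(t)R_1\|/w(t)\leq C/\lambda$, and we let $\lambda\to\infty$.
\end{rmk}

\section{Relative decay without a rate}\label{sec:qual}

We now return to the implication from \eqref{spec} to \eqref{rel}. The first theorem says when the majorant $f$ in the conclusion of Theorem \ref{SPW} can be replaced by the norm itself, assuming \eqref{spec} and a non-decreasing norm. The dividing line is non-quasianalyticity, whose role in spectral theory is classical \cite{LM}. Part (a) is close to the results of \cite{Vu,BY}, and the main point is part (b).

\begin{thm}\label{threshold}
Let $f$ be a weight with concave logarithm.
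\begin{enumerate}[(a)]
\item If $\int_0^\infty\frac{\log f(t)}{1+t^2}dt<\infty$, then \eqref{rel} holds for every $C_0$-semigroup which satisfies \eqref{spec} and whose norm is non-decreasing and $O(f(t))$.
\item If this integral diverges, then there is a $C_0$-semigroup on a Hilbert space, with $\sigma(A)=\emptyset$ and continuous non-decreasing norm, such that $\|T(t)\|\leq f(t)$, with equality for $t=1,2,4,\dots$, and
\[
\limsup_{t\to\infty}\frac{\|T(t)v\|}{\|T(t)\|}>0\quad\text{for some }v\in D(A).
\]
In particular \eqref{rel} fails.
\end{enumerate}
\end{thm}

One might hope for an exact criterion in terms of the norm function, similar to (i). The second theorem excludes this. We equip $C[0,\infty)$ with the topology of locally uniform convergence.

\begin{thm}\label{borel}
Let $\mathcal B$ be the set of continuous non-decreasing weights $w$ with $w(0)=1$ such that \eqref{rel} holds for every $C_0$-semigroup satisfying \eqref{spec} and $\|T(t)\|=w(t)$. Then $\mathcal B$ is not an analytic subset of $C[0,\infty)$, and in particular it is not Borel. The same is true if only Hilbert space semigroups are considered.
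\end{thm}

Both theorems will follow from one family of weights. We first record a sufficient condition. It is a variant, along a sequence of times, of the limit arguments in \cite{AR,Vu,SPW}.

\begin{lem}\label{limit}
Let $w$ be a weight, let $\|T(t)\|=O(w(t))$, and assume \eqref{spec}. Suppose that $\tau_k\to\infty$ and that $\limsup_kw(\tau_k+s)/w(\tau_k)\leq B$ for all $s\in\R$, with $B$ independent of $s$. Then $\|T(\tau_k)A^{-1}\|=o(w(\tau_k))$.
\end{lem}

\begin{proof}
Otherwise, along a subsequence, there are unit vectors $x_k\in X$ and $x_k^*\in X^*$ such that the functions
\[
g_k(s)=\langle T(\tau_k+s)A^{-1}x_k,x_k^*\rangle/w(\tau_k)
\]
satisfy $|g_k(0)|\geq c$. By \eqref{lip} they are uniformly bounded and uniformly Lipschitz on compact sets. So we may assume that $g_k\to g$ locally uniformly on $\R$. The limit is bounded and $g(0)\neq0$.

Define $v_k(z,s)$ like $g_k(s)$, with $R_zx_k$ in place of $x_k$. Then $e^{-zs}v_k(z,s)$ has derivative $-e^{-zs}g_k(s)$ in $s$. If $\varepsilon>0$ and the points $z_\pm=i\xi\pm\varepsilon$ lie in the resolvent set, we get
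\begin{multline*}
\int_{-r}^re^{-\varepsilon|s|-i\xi s}g_k(s)\,ds=v_k(z_+,0)-v_k(z_-,0)\\
-e^{-z_+r}v_k(z_+,r)+e^{z_-r}v_k(z_-,-r).
\end{multline*}
Let $k\to\infty$ and then $r\to\infty$. We find that the Fourier transform of $e^{-\varepsilon|s|}g(s)$ at $\xi$ is bounded by $C\|R_{z_+}-R_{z_-}\|$. This tends to zero as $\varepsilon\to0$, locally uniformly in $\xi$. Hence the distributional Fourier transform of $g$ vanishes, which contradicts $g(0)\neq0$.
\end{proof}

\begin{exm}\label{family}
Let $f$ be as in Theorem \ref{threshold}(b). Let $h$ be the piecewise linear function with nodes $0,1,2,4,\dots$ such that $h(0)=0$ and $h(2^k)=\log f(2^k)$. It is concave, Lipschitz and $o(t)$. We have $h\leq\log f$ everywhere and $h\geq\frac12\log f$ on $[1,\infty)$, so $\int_0^\infty h(s)(1+s^2)^{-1}ds=\infty$.

We write $h'$ for the right derivative. The numbers $2^kh'(2^k)$ are unbounded, since otherwise $h=O(\log t)$. The non-decreasing function $\phi(t)=h(t)-th'(t)\geq0$ tends to infinity, since $\phi(t)\geq h(a)-ah'(t)$ for every $a$.

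Choose $l_1<l_2<\dots$ so that the functions
\[
\beta_j(s)=2^{-j-2}h(\min(s,l_j))\quad(s\geq0),\qquad\beta_j(s)=0\quad(s<0),
\]
satisfy $\int\beta_j(s)(1+s^2)^{-1}ds\geq1$. For $E\subset\N=\{1,2,\dots\}$ put $b_E=\sum_{j\in E}\beta_j$. This function is non-decreasing and subadditive on $\R$, and $b_E\leq h/4$ on $[0,\infty)$. If $E$ is finite, it is bounded. If $E$ is infinite, then $\int b_E(s)(1+s^2)^{-1}ds=\infty$. For each $s$, the value $b_E(s)$ depends continuously on $E$ in the product topology of $2^\N$.

Next choose powers of two $a_1<a_2<\dots$ such that, with $\sigma_n=h'(a_n)$,
\begin{equation}\label{windows}
a_n\geq4l_n,\qquad a_n\sigma_n\geq h(l_n),\qquad\phi(a_n)\geq h(l_n),\qquad2l_n\sigma_n\leq h(l_n).
\end{equation}
This is possible, because the second condition holds for infinitely many powers of two and the others hold for all large ones. Put $t_n=3a_n/2$.

Let $\mathcal E=(E_n)$ be any sequence of sets $E_n\subset\{1,\dots,n\}$. Put $b_n=b_{E_n}$ and $c_n=\max b_n=b_n(l_n)\leq h(l_n)/4$. Let $r_n$ be equal to $0$ on $[0,a_n]$, equal to $c_n$ on $[t_n,\infty)$, and linear in between. Define
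\[
d_n(t)=r_n(t)-b_n(t-t_n),\qquad d=\sum_nd_n,\qquad\Omega=h-d,\qquad w_{\mathcal E}=e^\Omega .
\]
Then $0\leq d_n\leq c_n$, and $d_n$ vanishes outside $(a_n,2a_n)$. So $w_{\mathcal E}\leq f$, with equality at $1,2,4,\dots$. The function $\Omega$ is Lipschitz and $\Omega(0)=0$. It is non-decreasing, because $r_n'\leq\sigma_n/2$ by \eqref{windows}.

To check subadditivity, let $0<s\leq t$ and put $J=h(s)-sh'(t)\geq\phi(s)$. By concavity of $h$,
\[
\Omega(s)+\Omega(t)-\Omega(s+t)\geq J-d(s)-\big(d(t)-d(t+s)\big).
\]
By \eqref{windows}, $d(s)\leq\phi(s)/4\leq J/4$. This settles the case $d(t)=0$. Otherwise $t\in(a_n,2a_n)$ for some $n$. With $s'=\min(s,l_n)$ we then have
\[
d(t)-d(t+s)\leq d_n(t)-d_n(t+s)\leq b_n(s)\leq h(s')/4 .
\]
The function $x\mapsto h(x)-xh'(t)$ is non-decreasing on $[0,t]$. Hence $J\geq h(s')-s'\sigma_n\geq h(s')/2$, by \eqref{windows} and concavity. So $d(t)-d(t+s)\leq J/2$, and $\Omega$ is subadditive. Thus $w_{\mathcal E}$ is a continuous non-decreasing weight.
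\end{exm}

\begin{lem}\label{dich}
Let $w=w_{\mathcal E}$ be the weight from Example \ref{family}.
\begin{enumerate}[(a)]
\item If every cluster point of $(E_n)$ in $2^\N$ is a finite set, then $\|T(t)A^{-1}\|=o(w(t))$ whenever $\|T(t)\|=O(w(t))$ and \eqref{spec} holds.
\item Otherwise there are a Hilbert space semigroup with $\|T(t)\|=w(t)$ and $\sigma(A)=\emptyset$, and a vector $v\in D(A)$, such that $\limsup\|T(t)v\|/w(t)>0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\tau_k\to\infty$. The derivative of $h-\sum r_n$ tends to zero. The function $b_n(\cdot-t_n)$ varies only on $[t_n,t_n+l_n]$, and the gaps between these intervals tend to infinity. Let $n_k$ be the index of an interval nearest to $\tau_k$. By subadditivity of $b_{n_k}$, for each fixed $s$,
\[
|\Omega(\tau_k+s)-\Omega(\tau_k)|\leq b_{n_k}(|s|)+o(1).
\]
Along a subsequence, $E_{n_k}$ converges to a finite set $E$, and then $b_{n_k}(|s|)\to b_E(|s|)\leq\max b_E$. So every sequence tending to infinity has a subsequence to which Lemma \ref{limit} applies. This proves (a).

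(b) Restrict $n$ to a subsequence along which $E_n$ converges to an infinite set $E$. Put
\[
q_n(z)=2t_n\log\frac{z+t_n}{2t_n}-(z-t_n).
\]
On $Q$ we have
\[
\Re q_n(x+iy)=q_n(x)+t_n\log\Big(1+\frac{y^2}{(x+t_n)^2}\Big)\leq q_n(x)+y .
\]
The function $x\mapsto q_n(t_nx)/t_n$ does not depend on $n$. It is strictly concave and has maximum $0$ at $x=1$. Hence $q_n\leq0$ on $(0,\infty)$, and $q_n(x)\leq-c|x-t_n|$ when $|x-t_n|\geq t_n/3$.

We claim that for large $n$
\begin{equation}\label{minor}
\Omega(t_n)+\sigma_n(x-t_n)+b_n(x-t_n)+q_n(x)\leq\Omega(x),\qquad x>0 .
\end{equation}
On $[a_n,2a_n]$ this holds because $h$ is linear there, $\Omega(t_n)=h(t_n)-c_n$, and $r_n\leq c_n$. Outside this interval $|x-t_n|\geq t_n/3$. There the first three terms are at most $h(t_n)+\sigma_n|x-t_n|=o(1)|x-t_n|$, so the left-hand side is negative. We discard the finitely many $n$ for which \eqref{minor} fails.

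Put $K_n=P_1*b_n(0)$, and let $F_n$ be holomorphic on $Q$ with
\begin{multline*}
\log|F_n(x+iy)|=\Omega(t_n)+\sigma_n(x-t_n)+\Re q_n(x+iy)\\+P_y*b_n(x-t_n)-(K_n+1)y .
\end{multline*}
Then $|F_n(t_n+i)|\geq w(t_n)/e$. Subadditivity gives $P_y*b_n\leq b_n+P_y*b_n(0)$. Hence \eqref{minor} yields $\log|F_n(x+iy)|\leq\Omega(x)-yI_n(y)$, where
\[
I_n(y)=\frac1\pi\int_0^\infty b_n(s)\Big(\frac1{1+s^2}-\frac1{y^2+s^2}\Big)ds .
\]
For $y\leq1$, \eqref{poisson} and $b_n(s)\leq C|s|$ give $-yI_n(y)\leq C_2$. For $y\geq1$ we have $I_n(y)\geq0$. Since $b_n\to b_E$ pointwise, Fatou's lemma shows that $I_n(y)\to\infty$ as $n$ and $y$ both tend to infinity. So for each $\lambda$ there are $n_\lambda$ and $y_\lambda$ such that $I_n(y)\geq\lambda$ for $n\geq n_\lambda$ and $y\geq y_\lambda$.

Let $G_n=e^{-C_2}F_nZ_{t_n}$. By \eqref{Z}, $\gamma_{G_n}(\lambda)\leq(t_n\lambda)^3$ for all $n$, and $\gamma_{G_n}(\lambda)\leq\lambda y_\lambda$ for $n\geq n_\lambda$. Thus Lemma \ref{model} applies. It gives a semigroup with $\|T(t)\|=w(t)$, $\sigma(A)=\emptyset$ and
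\[
\|T(t_n-1)v\|\geq cw(t_n)\geq cw(t_n-1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}]
In case (a), $w(t)=\|T(t)\|$ is a weight, and it satisfies (i) by \eqref{mono}. Apply Theorem \ref{main}(iii) with $B_1=B_2=I$. In case (b), apply Lemma \ref{dich}(b) with $E_n=\{1,\dots,n\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{borel}]
We use Example \ref{family} with $\log f(t)=\int_0^tds/\log(e+s)$. The map $\mathcal E\mapsto w_{\mathcal E}$ is continuous, since the restriction of $w_{\mathcal E}$ to $[0,a_n]$ depends only on $E_1,\dots,E_{n-1}$.

Identify a finite sequence of positive integers with the set of its partial sums. A tree on $\N$ then becomes a family $\mathcal T$ of finite subsets of $\N$ which is closed under taking initial segments. It is well-founded if no infinite set has all its finite initial segments in $\mathcal T$. We use the classical fact that the well-founded trees form a non-analytic subset of the space of all trees \cite[27.A and 32.B]{Ke}.

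Enumerate the finite subsets of $\N$ as $N_1,N_2,\dots$, with $N_n\subset\{1,\dots,n\}$. Given $\mathcal T$, put $E_n=N_n$ if $N_n\in\mathcal T$, and $E_n=\emptyset$ otherwise. An infinite set is a cluster point of $(E_n)$ exactly when all its finite initial segments lie in $\mathcal T$. By Lemma \ref{dich}, $w_{\mathcal E}\in\mathcal B$ if and only if $\mathcal T$ is well-founded. This holds for both versions of $\mathcal B$. The map $\mathcal T\mapsto w_{\mathcal E}$ is continuous, and continuous preimages of analytic sets are analytic. Hence $\mathcal B$ is not analytic.
\end{proof}

We close by returning to Example \ref{ex1}. If $\varepsilon_n\to0$ there, then $w(t+s)/w(t)\to1$ for every $s$, and Lemma \ref{limit} applies to every sequence of times. Together with Theorem \ref{main}, this shows that the two assertions of Theorem \ref{BD} need different amounts of regularity, already for linear growth.

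\begin{cor}
Let $0<\alpha\leq1$, and let $w$ be the weight from Example \ref{ex1} with $\varepsilon_n=(\log n)^{-\alpha}$. Then \eqref{rel} holds for every $C_0$-semigroup satisfying \eqref{spec} and $\|T(t)\|\asymp w(t)$. The estimate \eqref{rate} holds for all these semigroups if and only if $\alpha=1$.
\end{cor}

\end{document}
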